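\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{An Elementary Proof That Forward Queries to State-Preparation Unitaries Give No Worst-Case Advantage in Quantum PAC Learning}
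\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum learner that can run the unitary preparing its examples, but cannot run it backwards, needs in the worst case as many queries as a classical learner needs examples, up to a constant factor. Isogai, Yoshida, and Murao proved this for probably approximately correct (PAC) learning through a reduction theorem: if the prepared state lies in a known $r$-dimensional subspace of an $N$-dimensional space, then $q$ forward queries to a Haar-random preparation unitary can be simulated from $q$ copies of the state with error at most $q(r-1)/(N-1)$. Their analysis relies on the random purification channel. A later reduction by Goldin relies on exact path recording.

We prove the reduction theorem, with the same number of copies and the same error bound, from two symmetries of a random orthonormal basis: its distribution is unchanged when one vector is multiplied by a phase and when two vectors are exchanged. We then derive the optimal realizable and agnostic lower bounds from the discrimination of two pure states. The whole argument uses only textbook quantum information, and it does not assume the known lower bounds for copies of quantum examples.
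\end{abstract}

\section{Introduction}\label{sec:intro}
Training data are often the scarcest resource in machine learning, so it is natural to ask whether a quantum computer can learn from fewer of them. Probably approximately correct (PAC) learning~\cite{Val84} makes the question precise, and the answer depends on how the data are supplied.

If the learner receives copies of a quantum state encoding the data distribution~\cite{BJ99}, it saves at most a constant factor~\cite{AdW18}. If it can apply both a unitary preparing that state and its inverse, the dependence on the accuracy in realizable learning improves almost quadratically~\cite{SSG24}. Isogai, Yoshida, and Murao~\cite{IYM26} settled the case in between. They showed that without the inverse, the worst-case cost is again the classical one.

This paper gives a short and self-contained proof of their result, including the general reduction from queries to copies on which it rests.

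\subsection{Main Results}
\paragraph{Learning tasks.}
A learner must find, with probability at least $1-\delta$, a hypothesis whose error is within $\varepsilon$ of that of the best concept in a known class of VC dimension $d$. In \emph{realizable} learning some concept labels the data perfectly, while in \emph{agnostic} learning there is no such promise.

\paragraph{Forward-only access.}
The data distribution is encoded in a state $\ket{\psi}$, and the learner may apply an unknown $N$-dimensional unitary $U$ with $U\ket{0}=\ket{\psi}$. It has to succeed for every such $U$, with a query bound that is uniform in the \emph{ambient dimension} $N$. Section~\ref{sec:pac} gives the definitions.

\paragraph{Main theorems.}
We reprove the following bounds of~\cite{IYM26} over their full parameter ranges.

\begin{theorem}[Informal version of Theorems~\ref{thm:realizable} and~\ref{thm:agnostic}]\label{thm:pac-intro}
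Let $0<\delta\le1/4$. With forward-only access, realizable learning (for $d\ge2$ and $0<\varepsilon\le1/32$) and agnostic learning (for $d\ge1$ and $0<\varepsilon\le1/16$) require, respectively,
\[
\Omega\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)
\qquad\text{and}\qquad
\Omega\!\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\right)
\]
queries in the worst case.
\end{theorem}

Both bounds are tight, since measuring $U\ket{0}$ produces a classical example and classical learners attain them~\cite{Han16,Tal94}.

\subsection{Method}
The substance of Theorem~\ref{thm:pac-intro} lies in the following reduction, which is Theorem~3.3 of~\cite{IYM26}. That paper also assumes that the known subspace is orthogonal to $\ket{0}$. Our proof does not need this assumption.

\begin{theorem}[Informal version of Theorem~\ref{thm:reduction}]\label{thm:reduction-intro}
Suppose that $\ket{\psi}$ lies in a known subspace $\cS$ of dimension $r$. The average output of an algorithm making $q$ forward queries to a Haar-random $U$ with $U\ket{0}=\ket{\psi}$ can be produced from $q$ copies of $\ket{\psi}$, up to trace distance $q(r-1)/(N-1)$.
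\end{theorem}

\paragraph{Proof overview.}
We keep the plan of~\cite{IYM26}: delete the part of $U$ whose output lies in $\cS\cap\ket{\psi}^\perp$, simulate what remains using copies, and bound the weight lost at each query. The last step is the difficult one, because the input to a query is correlated with $U$ through the earlier queries.

We handle this correlation by writing $U$ one row at a time,
\[
U=\ketbra{\psi}{0}+\sum_{i=1}^{N-1}\ketbra{e_i}{w_i},
\]
where the $\ket{w_i}$ form a random orthonormal basis of $\ket{0}^\perp$. The deleted part consists of $r-1$ of these rows. After $m$ queries, the state is a sum of components, each of which involves at most $m$ rows. Since every row carries a random phase, distinct components do not interfere on average. A single component treats all its unused rows alike, and there are at least $N-1-m$ of them. Hence each unused row captures at most a fraction $1/(N-1-m)$ of its average weight. The total loss is therefore at most the probability of meeting a deleted row in $q$ classical draws without replacement.

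\subsection{Related Works}
\paragraph{The original proof.}
In~\cite{IYM26}, the loss at one query is bounded in Lemma~3.6, which is proved in Appendix~D. That proof expresses the algorithm's state through tensor powers of a Choi vector, converts Haar moments into tensor powers of a projector by the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25}, and carries an operator inequality through the resulting completely positive maps. Lemmas~\ref{lem:phase} and~\ref{lem:exchange} below replace all of these steps. They also improve the loss factor after $m$ queries from $\frac{r-1}{N-1-m(r-1)}$ to $\frac{r-1}{N-1-m}$.

\paragraph{Other simulations using copies.}
Goldin~\cite{Gol26} gave a second proof of Theorem~\ref{thm:pac-intro}, by comparing exact path-recording oracles with the help of Schur--Weyl duality. His simulator is efficient, extends to isometries, and needs no known subspace; we claim none of these features. Its error bound is $O(q/\sqrt{N-q})$, which does not give Theorem~\ref{thm:reduction-intro} when $r\ll\sqrt N$. Our simulator is that of~\cite{IYM26}, with the counter and the addressed swaps replaced by a cyclic shift like the one in~\cite[Lemma~2.3]{TWZ25}. The use of a stock of copies together with a random phase goes back to~\cite{Kre21,Zha24,GZ25}.

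\paragraph{Lower bounds without inverse queries.}
Using random phases to split a computation into sums of paths that do not interfere is an idea from the compressed-oracle method~\cite{Zha19}. Tang and Wright~\cite{TW25} applied it to diagonal unitaries to show that amplitude estimation requires inverses, and Lemma~\ref{lem:phase} is an instance of it. Random phases and permutations also underlie path recording~\cite{MH25}. Wang, Carolan, and Childs~\cite{WCC26} treat the task of distinguishing two known states by a hybrid argument based on the hardness of inverting a permutation. What we add is the exchange argument of Lemma~\ref{lem:exchange}, applied to each component separately.

\paragraph{Lower bounds for quantum examples.}
Both~\cite{IYM26} and~\cite{Gol26} finish by citing the copy lower bounds of Arunachalam and de Wolf~\cite{AdW18}, which were proved using the pretty good measurement and later reproved by information theory~\cite{HNS23}. We include a direct derivation so that nothing is left to a citation. It applies Assouad's classical method~\cite{Yu97} to the standard hard distributions~\cite{EHKV89,AdW18}, and we claim no novelty for the technique. See~\cite{KNW26} for another use of this method in quantum learning.

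\subsection{Conclusion}
The reduction from forward queries to copies needs very little of the Haar measure. Invariance under rephasing and exchanging rows is enough, and no Haar moment has to be evaluated. The error $q(r-1)/(N-1)$ then appears as an ordinary union bound for $q$ draws from $N-1$ rows, of which $r-1$ cannot be simulated.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation and the learning model. Section~\ref{sec:reduction} contains the entire proof of the reduction theorem, and Section~\ref{sec:lower} deduces the PAC lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and trace distance}
Hilbert spaces are finite-dimensional, and $[n]=\{1,\dots,n\}$. We denote by $P_{\cS}$ the projector onto a subspace $\cS$, and set $P_v=\proj{v}$ for a unit vector $\ket{v}$. An operator on one register acts as the identity on the others.

We use two textbook facts about the trace distance $\Dtr(\rho,\rho')=\frac12\norm{\rho-\rho'}_1$~\cite{Wat18}. First, it does not increase under channels. Second, if a measurement tells two equally likely pure states $\ket{u}$ and $\ket{v}$ apart with error probability at most $p\le1/2$, then $1-2p\le\Dtr(P_u,P_v)=\sqrt{1-|\braket{u|v}|^2}$. Equivalently,
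\begin{equation}\label{eq:helstrom}
|\braket{u|v}|^2\le4p(1-p).
\end{equation}

\subsection{PAC learning with forward-only access}\label{sec:pac}
Let $\cX$ be a finite set and $\cC\subseteq\{0,1\}^{\cX}$ a concept class. A subset of $\cX$ is \emph{shattered} if each of its binary labelings agrees with some concept. The \emph{VC dimension} $d$ is the size of a largest shattered set. For a distribution $\cD$ on $\cX\times\{0,1\}$, the error of a hypothesis $h:\cX\to\{0,1\}$ and the quantum example are
\[
\err_{\cD}(h)=\Prb_{(x,y)\sim\cD}[h(x)\ne y],
\qquad
\ket{\psi_{\cD}}=\sum_{x,y}\sqrt{\cD(x,y)}\ket{x,y}.
\]
Here the $\ket{x,y}$ are known orthonormal vectors in $\cH=\mathbb C^N$. We call $\cD$ \emph{realizable} if $\err_{\cD}(c)=0$ for some $c\in\cC$.

Fix a known unit vector $\ket{0}\in\cH$. A unitary $U$ on $\cH$ \emph{prepares} $\ket{\psi}$ if $U\ket{0}=\ket{\psi}$. A \emph{forward query} is one uncontrolled application of $U$. Between queries, an algorithm may perform any operation that does not depend on $U$.

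\begin{definition}[Forward-only learner~\cite{IYM26}]
An agnostic $(\varepsilon,\delta)$-learner with $q$ forward queries is a family of algorithms $\cA_N$, one for each of an unbounded set of permitted dimensions $N$, with the following property. For every $\cD$ and every $U$ preparing $\ket{\psi_{\cD}}$, the algorithm $\cA_N$ makes at most $q$ forward queries and, with probability at least $1-\delta$, returns a hypothesis $h$, not necessarily in $\cC$, such that
\[
\err_{\cD}(h)\le\min_{c\in\cC}\err_{\cD}(c)+\varepsilon.
\]
A realizable learner has to meet this condition only for realizable $\cD$.
\end{definition}

\section{Reduction from forward queries to state copies}\label{sec:reduction}
We state the theorem in Section~\ref{sec:statement}. Section~\ref{sec:simulation} finds a positive operator $\sigma$ that lies below both the true output and a simulated output, and Section~\ref{sec:weight} shows that its trace is close to one.

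\subsection{The setting and the reduction theorem}\label{sec:statement}
A \emph{Haar-random preparation unitary} for $\ket{\psi}$ is $U=\ketbra{\psi}{0}+W$, where $W$ is a Haar-random unitary from $\ket{0}^\perp$ onto $\ket{\psi}^\perp$, extended by $W\ket{0}=0$.

\begin{theorem}[Simulation of forward queries by copies]\label{thm:reduction}
Let $\cS\subseteq\cH$ be a subspace of dimension $r\ge1$. Let $\cA$ be an algorithm that makes at most $q$ forward queries to $U$ and outputs the state $\rho_{\cA}(U)$, where $q(r-1)<N-1$. There is a channel $\mathfrak S$, depending only on $\cA$ and $\cS$, such that every unit vector $\ket{\psi}\in\cS$ satisfies
\[
\Dtr\!\left(\E_U[\rho_{\cA}(U)],\,\mathfrak S(P_\psi^{\otimes q})\right)\le\frac{q(r-1)}{N-1},
\]
where $U$ is a Haar-random preparation unitary for $\ket{\psi}$.
\end{theorem}

By adding dummy queries and deferring measurements, we may assume that $\cA$ makes exactly $q$ queries and passes through the pure states
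\begin{equation}\label{eq:algorithm}
\ket{\Psi_m}=A_mU\cdots A_1U\ket{\Psi_0}\in\cH\otimes\cM,\qquad 0\le m\le q.
\end{equation}
Here $\cM$ is a workspace, and the unit vector $\ket{\Psi_0}$ and the unitaries $A_m$ are fixed. The actual output is obtained from $\ket{\Psi_q}$ by a fixed channel, so it suffices to approximate $\rho=\E\proj{\Psi_q}$.

\subsection{Decomposition by rows and simulation using copies}\label{sec:simulation}
Put $n=N-1$ and $k=r-1$. Fix an orthonormal basis $\ket{e_1},\dots,\ket{e_{n-k}}$ of $\cS^\perp$, the same for all $\ket{\psi}$. Given $\ket{\psi}\in\cS$, extend it to an orthonormal basis $\ket{e_1},\dots,\ket{e_n}$ of $\ket{\psi}^\perp$. Only the last $k$ vectors depend on $\ket{\psi}$, and we call their indices \emph{bad}. Whatever $\ket{\psi}$ is, the vectors $\ket{w_i}=W^\dagger\ket{e_i}$ form a Haar-random orthonormal basis of $\ket{0}^\perp$, and
\begin{equation}\label{eq:rows}
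U=\ketbra{\psi}{0}+\sum_{i=1}^n\ketbra{e_i}{w_i}.
\end{equation}
All expectations in this section are over this basis. Deleting the bad terms from Eq.~\eqref{eq:rows} leaves
\begin{equation}\label{eq:deleted}
U(I-\Pi)=\ketbra{\psi}{0}+G,
\qquad\text{where}\quad
\Pi=\sum_{i>n-k}P_{w_i},
\quad
G=\sum_{i\le n-k}\ketbra{e_i}{w_i}.
\end{equation}

Substitute Eq.~\eqref{eq:rows} into Eq.~\eqref{eq:algorithm} and multiply out. For $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|=\sum_i\alpha_i\le m$, let $\ket{\Psi_{m,\alpha}}$ be the sum of those products in which $\ketbra{e_i}{w_i}$ is chosen exactly $\alpha_i$ times for each $i$. In these products, $\ketbra{\psi}{0}$ is chosen $m-|\alpha|$ times. Thus
\[
\ket{\Psi_m}=\sum_\alpha\ket{\Psi_{m,\alpha}}.
\]
Call $\alpha$ \emph{good} if $\alpha_i=0$ for every bad $i$.

\begin{lemma}[Rephasing a row]\label{lem:phase}
If $\alpha\ne\beta$, then $\E\ketbra{\Psi_{m,\alpha}}{\Psi_{m,\beta}}=0$ and $\E\bra{\Psi_{m,\beta}}\Pi\ket{\Psi_{m,\alpha}}=0$.
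\end{lemma}
\begin{proof}
Choose $i$ with $\alpha_i\ne\beta_i$ and a phase $z$ with $z^{\alpha_i-\beta_i}=-1$. Replacing $\bra{w_i}$ by $z\bra{w_i}$ changes neither $\Pi$ nor the distribution of the basis. It multiplies $\ket{\Psi_{m,\alpha}}$ by $z^{\alpha_i}$ and $\bra{\Psi_{m,\beta}}$ by $z^{-\beta_i}$. Hence each expectation equals its own negative.
\end{proof}

In particular,
\begin{equation}\label{eq:sigma}
\rho=\sum_\alpha\E\proj{\Psi_{q,\alpha}}
\;\succeq\;
\sum_{\alpha\text{ good}}\E\proj{\Psi_{q,\alpha}}\eqqcolon\sigma.
\end{equation}

\begin{lemma}[Simulating the good components]\label{lem:simulation}
There is a channel $\mathfrak S$, independent of $\ket{\psi}$, such that $\mathfrak S(P_\psi^{\otimes q})\succeq\sigma$.
\end{lemma}
\begin{proof}
Keep the copies in a register $\mathsf C=\cH^{\otimes q}$. Let $T$ be the cyclic shift of the query register and $\mathsf C$, that is, $T\ket{x}\ket{y_1,\dots,y_q}=\ket{y_1}\ket{y_2,\dots,y_q,x}$. The simulator samples the basis $(\ket{w_i})_i$ once and replaces every query by
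\[
K=P_{\cS}\,T\,P_0+G,
\]
where $P_{\cS}$, $P_0$, and $G$ act on the query register. This operator does not depend on $\ket{\psi}$. Its two terms leave the query register in $\cS$ and in $\cS^\perp$, respectively, so
\[
\norm{Kv}^2=\norm{P_{\cS}TP_0v}^2+\norm{Gv}^2\le\norm{P_0v}^2+\norm{(I-P_0)v}^2=\norm{v}^2
\]
for all $v$. Thus $V=A_qK\cdots A_1K$ is a contraction, and the map
\[
\mathfrak S_0(X)=\E\,\Tr_{\mathsf C}\!\left[V(P_{\Psi_0}\otimes X)V^\dagger\right]
\]
is completely positive and trace-nonincreasing. With any fixed state $\tau$, it extends to the channel $\mathfrak S(X)=\mathfrak S_0(X)+(\Tr X-\Tr\mathfrak S_0(X))\,\tau$.

Let $\ket{\Gamma_j}=\ket{\psi}^{\otimes(q-j)}\ket{0}^{\otimes j}$. For $j<q$ we have $P_{\cS}T\ket{0}\ket{\Gamma_j}=\ket{\psi}\ket{\Gamma_{j+1}}$. So the first term of $K$ applies $\ketbra{\psi}{0}$ and turns $\ket{\Gamma_j}$ into $\ket{\Gamma_{j+1}}$, while the second applies $G$ and leaves $\ket{\Gamma_j}$ alone. Multiplying out gives
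\[
V\ket{\Psi_0}\ket{\psi}^{\otimes q}=\sum_{\alpha\text{ good}}\ket{\Psi_{q,\alpha}}\ket{\Gamma_{q-|\alpha|}}.
\]
The $\ket{\Gamma_j}$ are nonrandom unit vectors, so Lemma~\ref{lem:phase} removes the cross terms and yields $\mathfrak S_0(P_\psi^{\otimes q})=\sigma$.
\end{proof}

\subsection{Bounding the deleted weight}\label{sec:weight}

\begin{lemma}[Exchanging unused rows]\label{lem:exchange}
If $m<n$ and $\alpha$ is good, then
\[
\E\norm{\Pi\ket{\Psi_{m,\alpha}}}^2\le\frac{k}{n-m}\,\E\norm{\ket{\Psi_{m,\alpha}}}^2.
\]
\end{lemma}
\begin{proof}
The set $Z=\{i\in[n]:\alpha_i=0\}$ has at least $n-m$ elements and contains the $k$ bad indices. The vector $\ket{\Psi_{m,\alpha}}$ is a function only of the $\ket{w_i}$ with $i\notin Z$. Exchanging $\ket{w_i}$ and $\ket{w_j}$ for $i,j\in Z$ therefore changes neither this vector nor the distribution of the basis. Hence $\E\norm{P_{w_i}\ket{\Psi_{m,\alpha}}}^2$ has the same value $\mu$ for all $i\in Z$. The left-hand side of the claim equals $k\mu$, and $\sum_{i\in Z}P_{w_i}\preceq I$ gives $(n-m)\mu\le\E\norm{\ket{\Psi_{m,\alpha}}}^2$.
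\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
By Eq.~\eqref{eq:sigma} and Lemma~\ref{lem:simulation}, both $\rho-\sigma$ and $\mathfrak S(P_\psi^{\otimes q})-\sigma$ are positive semidefinite with trace $1-\Tr\sigma$. The triangle inequality gives
\[
\Dtr\!\left(\rho,\mathfrak S(P_\psi^{\otimes q})\right)\le1-\Tr\sigma.
\]
It remains to show that $\Tr\sigma\ge1-qk/n$. If $k=0$, then every $\alpha$ is good and $\sigma=\rho$. Assume $k\ge1$, so that $m+k\le qk<n$ for all $0\le m<q$.

Let $\ket{\Phi_m}=\sum_{\alpha\text{ good}}\ket{\Psi_{m,\alpha}}$ and $s_m=\E\norm{\ket{\Phi_m}}^2$. By Lemma~\ref{lem:phase}, $s_m=\sum_{\alpha\text{ good}}\E\norm{\ket{\Psi_{m,\alpha}}}^2$. In particular, $s_0=1$ and $s_q=\Tr\sigma$. By Eq.~\eqref{eq:deleted}, $\ket{\Phi_{m+1}}=A_{m+1}U(I-\Pi)\ket{\Phi_m}$. Since $A_{m+1}U$ is unitary, Lemmas~\ref{lem:phase} and~\ref{lem:exchange} give
\[
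s_m-s_{m+1}=\E\norm{\Pi\ket{\Phi_m}}^2
=\sum_{\alpha\text{ good}}\E\norm{\Pi\ket{\Psi_{m,\alpha}}}^2
\le\frac{k}{n-m}\,s_m.
\]
Therefore
\[
\Tr\sigma\ge\prod_{m=0}^{q-1}\left(1-\frac{k}{n-m}\right).
\]
The product is the probability that $q$ uniform draws without replacement from $[n]$ avoid the $k$ bad indices. By the union bound, it is at least $1-qk/n$.
\end{proof}

\section{Lower bounds for PAC learning with forward queries}\label{sec:lower}
Both lower bounds come from one estimate for states indexed by a hypercube. For $a,b\in\{0,1\}^t$, let $\Delta(a,b)$ be the fraction of coordinates in which $a$ and $b$ differ.

\begin{lemma}\label{lem:cube}
Let $t\ge1$ and $0<\gamma,\delta\le1/4$. Let $\ket{\psi_a}$, for $a\in\{0,1\}^t$, be vectors in an $r$-dimensional subspace of $\cH$ with
\begin{equation}\label{eq:gram}
\braket{\psi_a|\psi_b}=1-\gamma\,\Delta(a,b).
\end{equation}
Suppose that an algorithm makes at most $q$ forward queries, where $q(r-1)/(N-1)\le\delta/3$. Suppose also that, for every $a$ and every $U$ preparing $\ket{\psi_a}$, its output $\hat a\in\{0,1\}^t$ satisfies $\Delta(\hat a,a)\le1/8$ with probability at least $1-\delta$. Then
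\[
q\ge\frac{t+\ln(1/\delta)}{868\,\gamma}.
\]
\end{lemma}
\begin{proof}
The guarantee still holds after averaging over $U$. Theorem~\ref{thm:reduction} therefore gives a single measurement which, for every $a$, takes $\ket{\psi_a}^{\otimes q}$ and returns $\hat a$ with $\Delta(\hat a,a)\le1/8$, except with probability at most $4\delta/3\le1/3$.

For uniformly random $a$, we have $\E[\Delta(\hat a,a)]\le1/8+1/3=11/24$. If two strings differ only in coordinate $i$, the bit $\hat a_i$ is a test that tells them apart. The error probability of this test, averaged over all such pairs, is exactly $\E[\Delta(\hat a,a)]$. So some pair is told apart with error at most $11/24$, and Eq.~\eqref{eq:helstrom} gives
\[
1-\frac{2q\gamma}{t}\le\left(1-\frac{\gamma}{t}\right)^{2q}\le4\cdot\frac{11}{24}\cdot\frac{13}{24}=1-\frac1{144}.
\]
Thus $t\le288\,q\gamma$.

Next, the majority bit of $\hat a$ tells $a=0^t$ from $a=1^t$ with error at most $4\delta/3$. By Eq.~\eqref{eq:helstrom} and $\gamma\le1/4$,
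\[
e^{-4q\gamma}\le(1-\gamma)^{2q}\le16\delta/3\le e^2\delta.
\]
Thus $\ln(1/\delta)\le4q\gamma+2$. Altogether, $t+\ln(1/\delta)\le3t+4q\gamma\le868\,q\gamma$.
\end{proof}

For the rest of the section, fix a shattered set $\{x_1,\dots,x_d\}$ and a learner with $q$ forward queries. The quantum examples below lie in the span of the vectors $\ket{x_i,y}$, which has dimension $r=2d$. Choose a permitted $N$ so large that $q(2d-1)/(N-1)\le\delta/3$. We run $\cA_N$ and read its hypothesis $h$ as the string $\hat a=(h(x_1),\dots,h(x_t))$, with $t$ specified in each case.

\subsection{Realizable learning}
\begin{theorem}\label{thm:realizable}
Let $\cC$ have VC dimension $d\ge2$, and let $0<\varepsilon\le1/32$ and $0<\delta\le1/4$. Every realizable $(\varepsilon,\delta)$-learner for $\cC$ with $q$ forward queries has $q=\Omega\bigl((d+\log(1/\delta))/\varepsilon\bigr)$, with an absolute implied constant.
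\end{theorem}
\begin{proof}
Take $t=d-1\ge d/2$. For $a\in\{0,1\}^t$, define a distribution by
\[
\cD_a(x_i,a_i)=\frac{8\varepsilon}{t}\quad(i\in[t]),
\qquad
\cD_a(x_d,0)=1-8\varepsilon.
\]
It is realizable because the points are shattered. The states $\ket{\psi_{\cD_a}}$ satisfy Eq.~\eqref{eq:gram} with $\gamma=8\varepsilon\le1/4$. Since $\err_{\cD_a}(h)\ge8\varepsilon\,\Delta(\hat a,a)$, a successful hypothesis has $\Delta(\hat a,a)\le1/8$. Lemma~\ref{lem:cube} gives the bound.
\end{proof}

\subsection{Agnostic learning}
\begin{theorem}\label{thm:agnostic}
Let $\cC$ have VC dimension $d\ge1$, and let $0<\varepsilon\le1/16$ and $0<\delta\le1/4$. Every agnostic $(\varepsilon,\delta)$-learner for $\cC$ with $q$ forward queries has $q=\Omega\bigl((d+\log(1/\delta))/\varepsilon^2\bigr)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Take $t=d$. For $a\in\{0,1\}^d$ and $i\in[d]$, set
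\[
\cD_a(x_i,a_i)=\frac{1+8\varepsilon}{2d},
\qquad
\cD_a(x_i,1-a_i)=\frac{1-8\varepsilon}{2d}.
\]
Coordinate $i$ contributes $1/d$ to $\braket{\psi_{\cD_a}|\psi_{\cD_b}}$ if $a_i=b_i$, and $\sqrt{1-64\varepsilon^2}/d$ otherwise. So Eq.~\eqref{eq:gram} holds with $\gamma=1-\sqrt{1-64\varepsilon^2}\le64\varepsilon^2\le1/4$. Moreover,
\[
\err_{\cD_a}(h)=\frac{1-8\varepsilon}{2}+8\varepsilon\,\Delta(\hat a,a),
\]
and by shattering some concept has error $(1-8\varepsilon)/2$. A successful hypothesis thus again has $\Delta(\hat a,a)\le1/8$, and Lemma~\ref{lem:cube} gives the bound.
\end{proof}

\end{document}
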